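# Minimal-Norm Prices Make Large Energy Markets Competitive

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clearing prices in energy markets are Lagrange multipliers, and they need not be unique. We show that the choice among them can decide whether a large market is competitive. We consider a convex network with $d$ system constraints and a price cap. Each of $N$ generators is located at one bus and offers $k\ge2$ unit lots, at separate prices taken from a grid and not below cost. The operator selects the multiplier of minimal norm and buys the price-setting lots in full, which requires a reserve able to absorb $d$ lots.

For every finite information structure and every Bayesian equilibrium, the expected duality gap per lot at the true costs is $O((d/N)^{1/k})$ times the price cap, plus $2k$ grid steps. The exponent $1/k$ is optimal. When generators at the same bus have independent information, the rate improves to $O(\log^2N/N)$ for a fixed network and fixed $k$, again up to a grid term. Unlike earlier limit theorems for uniform prices, these results require no noise in demand or participation, and no regularity of the cost distribution. In a single market with integer data no reserve is needed, and giving any fixed positive weight to the largest multiplier destroys the competitive limit. For linear networks, convergence extends to generators with additive costs at several buses.

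## 1 Introduction

Uniform and nodal pricing rest on the expectation that many small generators will behave almost competitively. It has been known since [18] that this expectation can fail for any number of bidders. Suppose the generators offer at a low price exactly what is needed to meet the demand, and withhold the rest. The clearing prices then form a long interval. If the independent system operator (ISO) pays the upper end, nobody wants to offer more, because one additional unit would make the price collapse.

The existing limit theorems exclude such configurations by assuming enough randomness. The approach starts with [16]. In [6], each bidder is absent with a fixed probability, and the relative welfare loss with $N$ bidders is $O(N^{-1/2})$. In [4] the traded quantities are random, and binomial quantities give the rate $O(N^{-1/2}\log N)$ for any choice of the clearing price. Both works give examples in which inefficiency persists without the noise. Faster rates are known for double auctions, under regularity conditions on the distribution of values [15], [5]. For power networks, equilibrium problems with equilibrium constraints (EPECs) are studied in [9], and [11] bounds market power when bids belong to a one-parameter family.

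A different remedy is proposed by Luna, Sagastizábal, Filiberti, Gabriel and Solodov [12]. They regularize the dual ISO problem, interpret the regularization as a small reserve, and prove that, for fixed bids, it selects in the limit the price of *minimal norm*. They also argue, with numerical support, that this selection discourages strategic withholding. The question left open is whether a selection rule, helped by a small reserve, can control *all equilibria*, once the agents have adapted their bids to it.

We answer this question affirmatively for large markets in which each agent prices $k$ unit lots separately, not below cost, and the ISO buys the price-setting lots in full. Let the network have $n$ buses and $d$ system constraints, and let the price cap be $H$ ticks. We measure the distance from competition by the expected profit forgone on unsold lots, per lot and relative to the cap. This quantity, denoted by $\mathcal L$, controls the errors of both dispatch and prices. When each agent is located at one bus, every equilibrium satisfies

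$$
\mathcal L\le 3\Big(\frac dN\Big)^{1/k}+\frac{2k}{H},
$$

however costs, demand and private information are correlated (Theorem 7). The exponent cannot be improved (Theorem 10). If agents at the same bus have independent information, then

$$
\mathcal L=O\Big(\frac{nk^2\log^2N}{N}+\frac kH\Big)
$$

(Theorem 8). This removes the noise assumptions of [6], [4] and nearly squares their rates. Those works do allow richer preferences than ours, and their bounds extend to coarse correlated equilibria, which we do not treat.

That the last accepted bid is a better price than the first rejected one is not a new idea. For a single market, [10] shows that discrete bids can remove low-revenue equilibria, and [13] obtains a similar effect with small payments to rationed bidders or with an increasable demand. The last-accepted-bid rule is analyzed in [3], and its resistance to zero-price equilibria is stressed in [2]. To our knowledge, the competitive limit of all Bayesian equilibria without distributional assumptions is new even for a single market, as are the two rates. Our proofs use weighted families of deviations, as in [17], that depend on the agent's own equilibrium bid, as in [1]. The use of general position to bound the imbalance at clearing prices is in the spirit of [8].

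The work is organized as follows. Section 2 describes the market. Section 3 examines, through the dual ISO problem, what happens when an agent lowers its bids. Section 4 contains the limit theorems. Section 5 shows which ingredients cannot be dropped and considers agents present at several buses. We close with some remarks.

## 2 The market and its pricing rule

We write $[s]^+:=\max(s,0)$, and $\mathbb E[X;A]$ for the expectation of $X$ times the indicator of the event $A$. Prices are measured in ticks, and the price cap is a positive integer $H$.

### 2.1 The agents and their bids

Agent $i\in\{1,\dots,N\}$ is located at bus $v(i)\in\{1,\dots,n\}$. It owns $k\ge2$ lots of one unit of energy, with costs $\varphi_{i1}\le\dots\le\varphi_{ik}$ in $\{0,\dots,H\}$. A bid consists of integers

$$
p_{i1}\le\dots\le p_{ik},\qquad \varphi_{ij}\le p_{ij}\le H .
$$

The lower bound is the one in [12]. In contrast with that work, each lot has its own price; Remark 12 explains why this matters.

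To break ties, the ISO fixes distinct numbers $\zeta_{ij}\in(0,1)$, increasing in $j$, and works with the *effective bids* $b_{ij}:=p_{ij}+\zeta_{ij}$. A lot offered at $H$ will never be sold. Hence withholding is an admissible action, and an agent with fewer than $k$ lots is represented by giving cost $H$ to the missing ones.

### 2.2 The ISO problem

One unit injected at bus $v$ contributes a vector $a_v\in\mathbb R^d$ to the system constraints. In a DC model, $a_v$ consists of a $1$, for the energy balance, and the shift factors of the monitored lines. The rest of the system is described by a function $V_\omega$, depending on a scenario $\omega$ that the ISO observes. This function accounts for demand, line limits, non-strategic offers and penalties. The dispatch $l$ solves

$$
\min_{0\le l\le 1}\ \sum_{i,j}b_{ij}l_{ij}+V_\omega\Big(\sum_{i,j}l_{ij}a_{v(i)}\Big). \tag{1}
$$

**Assumption 1 (Network and tie-breaking)** *The following holds throughout.*

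*(i) Each $V_\omega:\mathbb R^d\to\mathbb R$ is convex and Lipschitz, and $V_\omega(z)\le V_\omega(z+a_v)+H$ for all $z$ and $v$.*

*(ii) For any bids and any $\mu\in\mathbb R^d$, at most $d$ lots satisfy $b_{ij}=a_{v(i)}^\top\mu$.*

The inequality in (i) says that energy can be obtained at every bus at the price cap, for instance by shedding load. As for (ii), the vectors attached to any $d+1$ lots satisfy a nontrivial linear relation, and it suffices that their effective bids never satisfy the same relation. This excludes only finitely many hyperplanes of vectors $\zeta$, so the $\zeta_{ij}$ can be taken arbitrarily small.

With $\Phi_\omega(\mu):=\inf_z\{V_\omega(z)+\mu^\top z\}$, the dual of (1) is

$$
\max_\mu\ D(\mu):=\Phi_\omega(\mu)-\sum_{i,j}[a_{v(i)}^\top\mu-b_{ij}]^+ . \tag{2}
$$

By (i), there is no duality gap, the domain of $\Phi_\omega$ is bounded, and $a_v^\top\mu\le H$ on that domain. The solution set of (2) is therefore nonempty, convex and compact. The market is cleared as follows.

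- The ISO takes the solution $\mu$ of (2) with minimal Euclidean norm, and sets the prices $\pi_v:=a_v^\top\mu$.
- Lot $(i,j)$ is *accepted* if $b_{ij}\le\pi_{v(i)}$, and *rejected* otherwise. An accepted lot is produced in full and earns the profit $\pi_{v(i)}-\varphi_{ij}$.

For linear programs, $\mu$ is the multiplier selected by the regularization in [12, Theorem 15] with the Euclidean penalty.

A lot with $b_{ij}=\pi_{v(i)}$ is called *marginal*, and so is its owner. There are at most $d$ marginal lots, and at most one at each bus. By complementarity, the other accepted lots have $l_{ij}=1$ and the rejected lots have $l_{ij}=0$. Production thus exceeds the dispatch $l$ by at most $d$ units in total, whatever the value of $N$. The ISO absorbs this excess with a reserve at the corresponding buses.

**Example 2 (Single market with integer data)** Let $n=d=1$ and $a_1=1$. Let $V_\omega(z)$ be the least cost of buying $[Q-z]^+$ from non-strategic *outside* offers, which always include an unlimited quantity at price $H$. Suppose the demand $Q\ge1$ and the outside prices and quantities are nonnegative integers. The selected price is the least one at which the offers cover $Q$. This is the price of the most expensive dispatched offer, as in [12, equation (1)]. A marginal lot ties with no other offer, so by integrality it is dispatched in full. No reserve is used. □

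### 2.3 Equilibria and their distance from competition

Before bidding, each agent observes a signal that includes its own costs. The scenario and the signals have an arbitrary joint distribution with finite support. An *equilibrium* is a Bayes–Nash equilibrium in mixed strategies, the agents maximizing expected profit. The game is finite, so an equilibrium exists. Since signals may contain information irrelevant to payoffs, correlated equilibria are included.

We define the lost opportunity cost and its normalized mean by

$$
\Lambda:=\sum_{(i,j)\text{ rejected}}[\pi_{v(i)}-\varphi_{ij}]^+,\qquad \mathcal L:=\frac{\mathbb E\Lambda}{kNH}\in[0,1].
$$

Let $C$ be the true cost of the outcome, that is, the term $V_\omega$ in (1) plus the cost of all accepted lots. Let $C^*$ and $D^\varphi$ be the optimal value of (1) and the dual function in (2) when $b$ is replaced by $\varphi$. The maximizers of $D^\varphi$ give the competitive prices.

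**Proposition 3 (Duality gap at the true costs)** *For any scenario, costs and bids,*

$$
D^\varphi(\mu)\le C^*\le C\le D^\varphi(\mu)+\Lambda+dH .
$$

*Proof.* The first inequality is weak duality. The second holds because $l$ is feasible and only accepted lots are dispatched. By optimality, the term $V_\omega$ in (1) equals $\Phi_\omega(\mu)-\sum\pi_{v(i)}l_{ij}$. Accepted lots have $\pi_{v(i)}\ge\varphi_{ij}$, and hence

$$
C-D^\varphi(\mu)=\Lambda+\sum_{(i,j)\text{ accepted}}\pi_{v(i)}(1-l_{ij}).
$$

Only marginal lots contribute to the last sum. ∎

Thus, when $\mathcal L$ and $d/N$ are small, the outcome nearly solves both the primal and the dual problem of an ISO that knows the true costs.

## 3 A dual view on undercutting

In this section we fix the scenario, one agent, and the bids of the others, and we drop the index $i$. We write $a$ for the vector of the agent's bus and $\pi$ for its price. The first result limits how far the agent can push that price down.

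**Lemma 4 (Response of the minimal-norm price)** *Suppose the effective bid $b$ yields the price $\pi$, and let $m:=\#\{j:b_j<\pi\}$. Any other effective bid $b'$ yields a price*

$$
\pi'\ge\min\{\pi,b'_{m+1}\},\qquad\text{where } b'_{k+1}:=+\infty .
$$

*Proof.* Suppose $\pi'<\min\{\pi,b'_{m+1}\}$. Let $D,D'$ be the two dual functions, let $\mu,\mu'$ be the selected multipliers, and put $e:=\mu-\mu'\ne0$. The function

$$
G(y):=D(y)+\sum_j[a^\top y-b_j]^+-m\,a^\top y
$$

is concave, because the sum cancels the agent's own terms in $D$. For small $\varepsilon>0$, the difference $D-G$ is constant on the segment from $\mu-\varepsilon e$ to $\mu$. Also, $D'(y)-G(y)=\psi(a^\top y)$, where $\psi(s):=ms-\sum_j[s-b'_j]^+$ is nondecreasing for $s\le b'_{m+1}$. Since $a^\top e>0$, for small $\varepsilon>0$ we have

$$
\begin{aligned}
D'(\mu'+\varepsilon e)-D'(\mu')&\ge G(\mu'+\varepsilon e)-G(\mu')\\
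&\ge G(\mu)-G(\mu-\varepsilon e)=D(\mu)-D(\mu-\varepsilon e)\ge0 ,
\end{aligned}
$$

where the second inequality is by concavity. The left-hand side is nonpositive, so equality holds throughout. Hence $\mu'+\varepsilon e$ maximizes $D'$ and $\mu-\varepsilon e$ maximizes $D$. Minimality of the norms gives $e^\top\mu'\ge0\ge e^\top\mu$. Therefore $\|e\|^2\le0$, a contradiction. ∎

As a consequence, a non-marginal agent cannot depress its price without selling one more lot. To exploit this, fix an index $j$ and an integer $x\ge\varphi_j$. For an integer $t\ge1$, let $T_t$ be the deviation that replaces $p_r$ by $\min\{p_r,\tau\}$ for all $r\le j$, where

$$
\tau:=x+k-1+t .
$$

The new bid is admissible. In terms of the price $\pi$ before the deviation, define

$$
u:=\lfloor\pi\rfloor-x-k+1,\qquad\text{so that}\quad u-t=\lfloor\pi\rfloor-\tau\quad\text{and}\quad u\le H. \tag{3}
$$

**Lemma 5 (Gain from undercutting)** *The change $\Delta_t$ in the agent's profit caused by $T_t$ satisfies the following.*

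*(i) If $b_j<\pi$ or $t\ge u$, then $\Delta_t\ge0$.*

*(ii) If $b_j>\pi$, $t<u$, and the agent is not marginal, then $\Delta_t\ge t-(k-1)(u-t)$.*

*(iii) If the agent is marginal, then $\Delta_t\ge-k[u-t]^+$.*

*Proof.* Since bids are not below cost, the profit $\sum_{r:\,b_r\le\pi}(\pi-\varphi_r)$ is nondecreasing in $\pi$. For fixed $\pi$, it does not decrease when the bids are lowered admissibly. Take $m$ as in Lemma 4. If $b'_{m+1}\ge\pi$, then $\pi'\ge\pi$, and so $\Delta_t\ge0$.

The remaining case is $b'_{m+1}<\pi\le b_{m+1}$. It can occur only if $b_j\ge\pi$ and $t\le u$, and it does occur if $b_j\ge\pi$ and $t<u$. In this case $b'_{m+1}=\tau+\zeta_{m+1}$. By Lemma 4, after the deviation the lots $1,\dots,m+1$ are sold at a price of at least $\tau+\zeta_{m+1}$.

A marginal agent was selling these same lots at the price $\lfloor\pi\rfloor+\zeta_{m+1}$, so it loses at most $k(u-t)$. A non-marginal agent was selling $m\le k-1$ lots, and the additional lot costs at most $x$. Hence

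$$
\Delta_t\ge\tau-x-(k-1)(\pi-\tau)\ge(k-1+t)-(k-1)(u-t+1)=t-(k-1)(u-t).
$$

Both lower bounds are nonnegative when $t=u$, which completes the proof. ∎

The agent does not know $u$, and undercutting too deeply is costly. The next identity provides weights that make the bound in (ii) nonnegative on average for every $u$ at once.

**Lemma 6 (Weights for the deviations)** *Let $\kappa\ge2$, $\eta\ge1$ and $u$ be integers, and let $w_t:=\binom{t-1}{\kappa-2}$. Then*

$$
\sum_{\eta\le t<u}w_t\big(t-(\kappa-1)(u-t)\big)=(\kappa-1)\binom{\eta-1}{\kappa-1}[u-\eta]^+,
\qquad
\sum_{t\ge1}w_t[u-t]^+=\binom{[u]^+}{\kappa}.
$$

*Proof.* Put $A_t:=\binom{t-1}{\kappa-1}$, so that $A_{t+1}-A_t=w_t$ and $(\kappa-1)A_{t+1}=tw_t$. The general term of the first sum is

$$
(\kappa-1)\big(A_t(u-t)-A_{t+1}(u-t-1)\big),
$$

and the sum telescopes. The second identity counts the $\kappa$-element subsets of $\{1,\dots,u\}$ according to their second largest element $t$. ∎

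## 4 From single deviations to all equilibria

### 4.1 Arbitrary information

With these weights, only marginal agents can lose by undercutting, and there are at most $d$ of them in any realization.

**Theorem 7 (Competitive limit)** *In the market of Section 2 with $N\ge d$, for every distribution of scenario and signals, every equilibrium satisfies*

$$
\mathcal L\le3\Big(\frac dN\Big)^{1/k}+\frac{2k}H .
$$

*Proof.* Let $\theta:=(d/N)^{1/k}$ and $\eta:=\lceil\theta H\rceil+k-1$. For each lot $(i,j)$, consider the deviations $T_t$ with $x=\varphi_{ij}$, a value known to agent $i$. Let $u_{ij}$ be given by (3). Let $M_i$ be the event that agent $i$ is marginal, and $R_{ij}$ the event that the lot is rejected and agent $i$ is not marginal.

In equilibrium, $\mathbb E\Delta_t\le0$ for every $t$. Multiply by the weights with $\kappa=k$ and sum over $\eta\le t\le H$. Lemmas 5 and 6 give

$$
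(k-1)\binom{\eta-1}{k-1}\,\mathbb E\big[[u_{ij}-\eta]^+;R_{ij}\big]\le k\binom Hk\,\mathbb P(M_i).
$$

We have

$$
\sum_i\mathbb P(M_i)\le d,\qquad \binom{\eta-1}{k-1}\ge\frac{(\theta H)^{k-1}}{(k-1)!},\qquad k\binom Hk\le\frac{H^k}{(k-1)!}.
$$

Summing over all lots and using $d=N\theta^k$, we obtain

$$
\sum_{i,j}\mathbb E\big[[u_{ij}-\eta]^+;R_{ij}\big]\le\frac{k}{k-1}\,dH\theta^{1-k}\le kNH\theta .
$$

By (3),

$$
\pi_{v(i)}-\varphi_{ij}\le u_{ij}+k\le[u_{ij}-\eta]^++\theta H+2k .
$$

Finally, the lots of marginal agents contribute at most $dkH\le kNH\theta$ to $\Lambda$. Adding these contributions yields $\mathbb E\Lambda\le3kNH\theta+2k^2N$. ∎

### 4.2 Independent information

The slow rate in Theorem 7 comes from agents who withhold because they are occasionally marginal at a high price. Under independence, if many agents bid above some level, then with overwhelming probability many bid above a slightly higher level too. Those agents must in turn be compensated at a higher level still. Iterating this observation gives a much faster rate.

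**Theorem 8 (Fast rate under independence)** *In the market of Section 2 with $N\ge2$, suppose that at each bus the signals of the agents are mutually independent. With $L:=\lceil(2k+1)\ln N\rceil$, every equilibrium satisfies*

$$
\mathcal L\le\frac{9nL^2}{N}+\frac{3k}H .
$$

*Proof.* We may assume $H\ge3k$, and we note that $L\ge4$. Fix a bus with $N_v$ agents and price $\pi$, and fix $x\in\{0,\dots,H-1\}$. For an agent $i$ at this bus, let $B_i$ be the effective bid of its last lot with cost at most $x$, or $-\infty$ if it has no such lot. The variables $B_i$ are independent. With $u$ as in (3), put

$$
W_x:=\#\{i:B_i>\pi\},\qquad F:=\binom{[u]^+}{2k}\Big/\binom H{2k}\in[0,1],\qquad h:=\frac HN+3k-1 .
$$

We claim that

$$
\mathbb E[W_x;\pi>x]\le L(8L+1)+3+N_v\,\mathbb P(0<\pi-x<h). \tag{4}
$$

The claim is clear if $\sum_i\mathbb P(B_i>-\infty)\le L(8L+1)$, so suppose otherwise. The $\zeta_{ij}$ are distinct, so each real number is a possible value of at most one $B_i$. We can therefore choose levels $+\infty=\gamma_0>\gamma_1>\dots>\gamma_L>-\infty$ such that each

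$$
Y_r:=\#\{i:\gamma_r\le B_i<\gamma_{r-1}\}
$$

has mean in $[8L,8L+1]$. For a sum $Y$ of independent indicators, Chernoff's inequality states that $\mathbb P(Y<\mathbb EY/2)\le e^{-\mathbb EY/8}$. Hence $\mathbb P(Y_r<4L)\le e^{-L}$.

Fix $r$. Let agent $i$ apply $T_t$ to its lots of cost at most $x$, but only on the event $J_i:=\{\gamma_r\le B_i<\gamma_{r-1}\}$, which it observes. We now use the weights with $\kappa=2k$ and $\eta=1$, for which the first sum in Lemma 6 vanishes. Since

$$
t-(k-1)(u-t)=\big(t-(2k-1)(u-t)\big)+k(u-t),
$$

the weighted gain in Lemma 5(ii) is at least $k\binom{[u]^+}{2k}$. The weighted loss in Lemma 5(iii) is at most the same quantity. The equilibrium condition gives

$$
\mathbb E[F;\ J_i,\ B_i>\pi,\ i\text{ not marginal}]\le\mathbb E[F;\ J_i,\ B_i\ge\pi,\ i\text{ marginal}].
$$

Sum over $i$, recalling that at most one agent at the bus is marginal. With $S_r:=\mathbb E[F;\pi<\gamma_r]$, we obtain

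$$
\mathbb E\big[F\,[Y_r-1]^+;\pi<\gamma_r\big]\le S_{r-1}.
$$

Separating the event $Y_r<4L$ shows that

$$
S_r\le\frac{S_{r-1}}{4L-1}+e^{-L}\le\frac{S_{r-1}}3+e^{-L}.
$$

As $S_0\le1$, it follows that $S_L\le3e^{-L}\le3N^{-2k-1}$.

If $\pi-x\ge h$, then $u-2k+1\ge H/N$, and so $F\ge N^{-2k}$. Therefore

$$
\mathbb P(\pi<\gamma_L,\ \pi-x\ge h)\le 3/N .
$$

When $\pi\ge\gamma_L$ we have $W_x\le Y_1+\dots+Y_L$, and in all cases $W_x\le N_v\le N$. This proves (4).

To conclude, note that a rejected lot of cost $\varphi$ contributes to $\Lambda$ at most the number of integers $x$ with $\varphi\le x<\pi$. For each such $x$, its owner is counted in $W_x$. Moreover, at most $h+1$ integers $x$ satisfy $0<\pi-x<h$. The bus thus contributes to $\mathbb E\Lambda$ at most

$$
k\sum_{x=0}^{H-1}\mathbb E[W_x;\pi>x]\le kH(8L^2+L+3)+kN_v\Big(\frac HN+3k\Big).
$$

Summing over the buses and using $L+4\le L^2$ completes the proof. ∎

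The theorem covers independent private costs with arbitrary, non-identical distributions on the grid. It also covers all mixed Nash equilibria with known costs. The scenario may be correlated with the signals in any way.

The order $n/N$ cannot be improved for $\mathcal L$. Take $n$ isolated markets with unit demand and $H\ge2$, each containing one agent with zero costs, all other costs being $H$. Each of these $n$ agents optimally bids $H-1$, and then $\mathcal L\ge n/(4N)$.

### 4.3 The deterministic single market

For a deterministic market such as the one in [12, Section 2], Lemma 5 bounds the price itself, for every $N$.

**Proposition 9 (Price bound with known data)** *In Example 2, suppose the demand $Q\le k(N-1)$ and the costs are deterministic. Let $x$ be the $(Q+k)$-th smallest cost among the agents' lots. In every correlated equilibrium, $\pi<x+3k$ with probability one.*

*Proof.* Otherwise, the largest value $\bar u$ taken by (3) with positive probability is at least $2k+1$. For each agent, consider $T_t$ with $t=\bar u-1$, applied to its lots of cost at most $x$. When $u<\bar u$, nobody loses.

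When $u=\bar u$, at least $k$ such lots are rejected, and a marginal agent owns at most $k-1$ of them. By Lemma 5, some non-marginal agent gains at least $k+1$, the marginal agent loses at most $k$, and nobody else loses. The expected gains have a positive sum, a contradiction. ∎

Up to $3k$ ticks, the price is thus at most the competitive price for a demand increased by the capacity of one agent.

## 5 Limits of the results and model extensions

### 5.1 Optimality of the exponent

**Theorem 10 (Lower bound)** *Let $N/d\ge2$ be an integer and let $H\ge8k(N/d)^{1/k}$. There are a network of $d$ isolated markets with integer data, a distribution of scenario and signals, and a pure equilibrium such that*

$$
\min\Big\{\mathcal L,\ \frac{\mathbb E[C-C^*]}{kNH}\Big\}\ge\frac1{12k}\Big(\frac dN\Big)^{1/k}.
$$

*Proof.* By taking $d$ independent copies, it suffices to treat $d=1$. All costs are zero. Put

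$$
K:=\lfloor(H-1)/2\rfloor,\qquad z:=\lfloor KN^{-1/k}\rfloor-k+1\ \ge\ \tfrac14HN^{-1/k}.
$$

Let $X\ge z$ be an integer random variable with

$$
\mathbb P(X\ge s)=\frac{z(z+1)\cdots(z+k-1)}{s(s+1)\cdots(s+k-1)}\qquad\text{for } s\ge z,
$$

and let $Z:=\min\{X,K\}$. Then $\mathbb P(X\ge K)\le1/N$. Summing the tail probabilities, which telescope, gives

$$
(k-1)\,\mathbb E[X-s]^+=s\,\mathbb P(X\ge s)\qquad\text{for integers } s\ge z. \tag{5}
$$

Each agent receives the signal *hold* or *sell*, as follows.

- (a) With probability $1/3$, all receive *hold*. The demand is $kN$. The outside offers include $N-1$ units at price $z$ and an unlimited quantity at price $Z$.
- (b) For each $i$, with probability $1/(3N)$, only agent $i$ receives *hold*. The demand is $kN$, and the only outside offer is at price $H$.
- (c) With probability $1/3$, all receive *sell*. The demand is $kN+1$, and an unlimited quantity is offered at price $H-1$.

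Agents bid $(0,\dots,0)$ on *sell* and $(0,\dots,0,H-1)$ on *hold*. The resulting prices are $Z$ in (a), $H-1+\zeta_{ik}$ in (b), and $H-1$ in (c). Consider a deviation whose last component is $p$.

On *sell*, nothing changes if $p\le H-2$. Otherwise the agent loses at least $H-1\ge k$ in (c), and gains less than $k$ in (b). This is not profitable.

On *hold*, the agent never gains in (b), because $p=H$ yields at most $(k-1)H\le k(H-1)$. In (a) the price is at most $Z$, so it cannot gain when $p\ge Z$. We may thus assume that $s:=\max\{p+1,z\}\le K$. In (a) with $Z\ge s$, the offers priced at most $s$ cover the demand, so the agent earns at most $ks$. In (b) it loses at least $k(H-1-s)\ge kK$. By (5), $\mathbb E[ks-(k-1)X;X\ge s]=0$. Hence the expected gain conditional on (a) is at most

$$
\mathbb E[ks-(k-1)Z;\ Z\ge s]=(k-1)\,\mathbb E[X-K]^+=K\,\mathbb P(X\ge K)\le K/N .
$$

Given *hold*, case (a) is $N$ times as likely as case (b). The deviation is therefore not profitable, and the strategies form an equilibrium.

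In (a) we have $C^*=0$, while $\Lambda=NZ$ and $C=(N-1)z+Z$ are both at least $Nz$. The bound follows. ∎

### 5.2 Other choices of the price

Consider the single market of Example 2, with the same dispatch. Suppose now that the ISO pays $f(I)\in I$, where $I$ is the interval of solutions of (2) and $f$ is an arbitrary function.

**Theorem 11 (Failure of non-minimal selections)** *Suppose $f([\alpha,\beta])=\alpha+\delta$ with $\delta>0$, for some integers $1\le\alpha<\beta\le H$. For every $N$ there are a market with integer data and no private information, and a pure equilibrium, such that*

$$
\mathcal L\ge\frac{\alpha\,\delta}{3kH^2}.
$$

*In this market the competitive price is always $\alpha$, while the price paid is at least $\alpha+\delta$ with probability $\alpha/(3H)$.*

*Proof.* Every agent has costs $(0,\alpha,H,\dots,H)$. In the first scenario, of probability $\rho:=\alpha/(3H)$, the demand is $N+1$. The outside offers are one unit at price $\alpha$ and an unlimited quantity at price $\beta$. In the second scenario, the demand is $kN+1$ and an unlimited quantity is offered at price $\alpha$. The competitive price is $\alpha$ in both.

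Choose an agent $i$ and an integer $p\in[\alpha,H]$ maximizing $f([\alpha,\min\{\beta,p+\zeta_{i2}\}])$. The maximum $f^*$ is at least $\alpha+\delta$. Let every agent bid $0$ for its first lot. Let agent $i$ bid $p$ for its second lot, and let all remaining bids be $H$. Each agent then sells one lot, at the price $f^*$ in the first scenario and $\alpha$ in the second.

A deviation whose first component is below $\alpha$ leaves the dispatch unchanged and, by the choice of $f^*$, cannot raise the price. Any other deviation loses $\alpha$ with probability $1-\rho\ge2/3$, and gains at most $2H$ with probability $\rho$. Neither is profitable. Finally, $\mathbb E\Lambda\ge\rho N\delta$. ∎

For instance, let $f$ give weight $\lambda>0$ to the right endpoint and $1-\lambda$ to the left one. For even $H$, taking $\alpha=H/2$ and $\beta=H$ gives $\mathcal L\ge\lambda/(12k)$, however large $N$ and $H$ are. Among these rules, only the minimal price has a competitive limit.

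**Remark 12 (On the reserve and the bid format)** The minimal price alone is not enough, for two reasons.

1. *Marginal lots must be bought in full.* Suppose only their dispatched fraction is bought. In the proof of Theorem 10, take $H$ even and change (a) to a demand of $(k-1)N+1/N$, with an unlimited outside offer at price $H/2$ and no cheaper one. A bid with $p<H/2$ now gains at most $H/(2N)$ in (a), and loses at least $k(H/2-1)$ in (b). The same strategies remain an equilibrium. For every $N$, with probability $1/3$, there are $N$ lots of zero cost unsold at the price $H/2$.

2. *One price and one quantity per agent, as in [12], do not suffice.* Let each agent have two lots of zero cost, and let the demand be $N+1$. With $H$ a multiple of $4$, let an unlimited outside offer have price $Z=H/4$, $H/2$ or $H$, with probabilities $1/2$, $1/4$, $1/4$. If all agents offer one lot at price $0$, each earns $\mathbb EZ=H/2$. No other offer of one lot earns more, and offering both at a common price $p$ earns at most $2(p+1)\mathbb P(Z\ge p+1)\le H/2$. Half of the capacity is thus withheld in equilibrium, for every $N$. □

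### 5.3 Bidding at more than one bus

Suppose now that the $k$ lots of an agent are located at arbitrary buses. Costs are additive, and each lot is offered at any integer price between its cost and $H$, with no ordering constraint. Undercutting at one bus may now reduce the agent's revenue at another. To control this effect we use the linear structure of the network.

**Assumption 13 (Fixed network matrix)** *There is a finite family of vectors $g_r\in\mathbb R^d$, containing the $a_v$ and the coordinate vectors, such that for every $\omega$*

$$
\Phi_\omega(\mu)=\sum_r\psi_{r,\omega}(g_r^\top\mu),
$$

*with closed concave functions $\psi_{r,\omega}$.*

This holds when $V_\omega(z)$ is the value of a linear program with constraints $Ay+z=q$ and bounds on $y$, where only the matrix $A$ must be independent of $\omega$. It suffices to include the columns of $A$ among the $g_r$.

A nonzero vector of the subspace $\{(g_r^\top\mu)_r:\mu\in\mathbb R^d\}$ is *elementary* if its support is minimal. Every vector of the subspace is a sum of elementary vectors that *conform* to it, meaning that each of their nonzero entries has the sign of the corresponding entry of the vector [14]. Let $\Gamma\ge1$ be an integer bounding the absolute ratio of any two nonzero entries of an elementary vector. It depends only on the network matrix. For zonal markets joined by capacitated lines, the $g_r$ are coordinate vectors and their differences, and total unimodularity gives $\Gamma=1$.

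The next lemma is a version of the ripple argument in [7].

**Lemma 14 (Propagation of a price change)** *Under Assumption 13, suppose the effective bid of one lot at bus $v$ is lowered from $b$ to $b'$. If the selected multiplier changes, then $b'\le\pi'_v<\pi_v\le b$ and, for every bus $w$:*

*(i) $|\pi'_w-\pi_w|\le\Gamma(\pi_v-\pi'_v)$;*

*(ii) the number $s_w$ of original effective bids at $w$ lying strictly between $\pi_w$ and $\pi'_w$ is at most $\Gamma$.*

*Proof.* The new dual function is $D'(y)=D(y)-\chi(a_v^\top y)$, where $\chi(s):=[s-b']^+-[s-b]^+$. If $\pi_v>b$, then $D'-D$ is constant near $\mu$. By concavity, $\mu$ is then still the maximizer of minimal norm. Hence $\mu'\neq\mu$ implies $\pi_v\le b$.

Write $\mu'-\mu$ as a sum of vectors $e$ such that $(g_r^\top e)_r$ is elementary and conforms to $(g_r^\top(\mu'-\mu))_r$. Fix one such $e$ and a small $\varepsilon>0$. We apply concavity to each term of $D$, noting that every bid counted in $s_w$ contributes a kink. Together with the optimality of $\mu'$, this gives

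$$
\begin{aligned}
\chi(\pi'_v-\varepsilon a_v^\top e)-\chi(\pi'_v)&\ge D(\mu'-\varepsilon e)-D(\mu')\\
&\ge D(\mu)-D(\mu+\varepsilon e)+\varepsilon s_w|a_w^\top e| .
\end{aligned} \tag{6}
$$

Suppose the left-hand side were not positive. Then $\mu+\varepsilon e$ would maximize $D$, and $\mu'-\varepsilon e$ would maximize $D'$. Minimality of the norms would give $e^\top(\mu'-\mu)\le0$. This is impossible, because $e\neq0$ conforms to $\mu'-\mu$ in every coordinate.

The left-hand side of (6) is therefore positive for all small $\varepsilon$. This forces $a_v^\top e<0$ and $\pi'_v\ge b'$. In particular $|a_w^\top e|\le\Gamma|a_v^\top e|$, and summing over $e$ proves both $\pi'_v<\pi_v$ and (i).

Since $\chi$ is $1$-Lipschitz, (6) also gives $s_w|a_w^\top e|\le|a_v^\top e|$. If $s_w>0$, some $e$ has $a_w^\top e\neq0$, and (ii) follows. ∎

**Theorem 15 (Competitive limit for portfolios)** *Let Assumption 13 hold, let $N\ge n$, and put $\kappa:=1+(k-1)\Gamma$. For agents with additive costs and lots at arbitrary buses, for every distribution of scenario and signals, every equilibrium satisfies*

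$$
\mathcal L\le5\Big(\frac nN\Big)^{1/\kappa}+\frac{(\Gamma+1)n}{N}+\frac{2\kappa}H .
$$

*Proof.* Call an agent *exposed* if it owns one of the $\Gamma+1$ accepted lots with highest effective bids at some bus. At most $(\Gamma+1)n$ agents are exposed, and they include the marginal ones. By Lemma 14(ii), an unexposed agent who lowers one bid keeps all its accepted lots.

Consider a lot at bus $v$, with cost $\varphi$ and tie-breaking term $\zeta$. Let its owner replace the bid $p$ by $\min\{p,\tau\}$, where $\tau:=\varphi+\kappa-1+t$, and put $u:=\lfloor\pi_v\rfloor-\varphi-\kappa+1$. An exposed owner loses at most $kH$.

For an unexposed owner, Lemma 14 shows that nothing changes unless the lot was rejected and $\tau+\zeta\le\pi_v$. This inequality requires $t\le u$, and it holds when $t<u$. In that case the lot is sold at a price of at least $\tau$, and no price falls by more than $\Gamma(u-t+1)$. The gain is then at least

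$$
\kappa-1+t-(k-1)\Gamma(u-t+1)=t-(\kappa-1)(u-t).
$$

Take $\theta:=(n/N)^{1/\kappa}$ and $\eta:=\lceil\theta H\rceil+\kappa-1$. Sum the equilibrium conditions over $\eta\le t\le H$ with the weights of Lemma 6, whose total is at most $\binom H{\kappa-1}$. Summing also over the lots gives

$$
\sum_{\text{lots}}\mathbb E\big[[u-\eta]^+;\ \text{lot rejected, owner unexposed}\big]\le\frac{k^2H(\Gamma+1)n}{\kappa-1}\,\theta^{1-\kappa}\le4kNH\theta .
$$

As in Theorem 7, $\pi_v-\varphi\le[u-\eta]^++\theta H+2\kappa$. The exposed agents contribute at most $(\Gamma+1)nkH$ to $\Lambda$, and the result follows. ∎

For zonal markets $\kappa=k$, so by Theorem 10 the exponent is again optimal.

## Concluding Remarks

The minimal-norm price was introduced in [12] to stabilize the price signal. When lots are priced separately and marginal lots are bought in full, it also makes every equilibrium of a large market nearly competitive, a role that earlier limit theorems assigned to noise. The reason is that a non-marginal agent cannot depress its price without selling more, and few agents are marginal.

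Our results bound all equilibria, but they do not give uniqueness or a method for computing one. The bounds are informative only when the agents are numerous compared with the size of the network and the price grid is fine. Under correlated information the number of lots must also be small compared with $\log N$, and the exponent in Theorem 10 shows that this dependence on $k$ is not an artifact of the proof.

We do not know whether the logarithms in Theorem 8 are needed, or whether its rate extends to portfolios. Costs that couple several buses or periods, as with ramping constraints and storage, also remain to be treated.
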